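\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{parskip,amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Nuc}{\mathcal{N}}
\newcommand{\HN}{\mathcal{N}_h}
\newcommand{\FN}{\mathcal{N}_f}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Vh}{\mathcal{V}_h}
\newcommand{\LC}{\mathrm{C}_l}
\newcommand{\HC}{\mathrm{C}_h}
\newcommand{\EHC}{\mathrm{C}_h^{\uparrow}}
\newcommand{\eps}{\varepsilon}
\newcommand{\epsup}{\varepsilon^{\uparrow}}
\DeclareMathOperator{\viol}{viol}
\DeclareMathOperator{\excess}{excess}

\title{Least Core, Happy Core, and Happy Nucleolus:\\
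Tight Separations for Monotone and Subadditive Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ebert and Ellerbrock showed that the nucleolus of a monotone and subadditive cost game $(P,c)$ need not lie in the extended happy core. We determine how far such counterexamples can be pushed. Let $\eps$ be the least core value, and let $\epsup$ be the smallest violation of happiness in the extended happy core. We prove that all monotone and subadditive games satisfy $\epsup\le\eps+c(P)/(2e)$, and that the constant $1/(2e)$ is best possible. This follows from an exact description, up to closure, of the values that $\eps$, $\epsup$ and the cost of stability can take together, relative to $c(P)$. For $n$ players, a known bound gives $\epsup\le\sqrt n\,\eps$. We reach the factor $\sqrt n-3$ for infinitely many $n$.

We also answer a question of Ebert and Ellerbrock by giving monotone and subadditive games with an easy nucleolus and an NP-hard happy nucleolus. One such family consists of metric capacitated vehicle routing games. In a second family, specified by Boolean circuits, even the cost function, the happy core and the nucleolus of the fractional game are easy to compute. Still, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm improves the trivial $\ell_1$-error bound for the happy nucleolus by a constant factor.
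\end{abstract}

\section{Introduction}

When the core of a cost game is empty, one can either charge the full cost and overcharge some coalitions, or keep all coalitions happy and collect less. We ask how much the solutions of these two tasks have in common.

\begin{definition}[Games and allocations]
A \emph{game} $(P,c)$ has a set $P$ of $n$ players and costs $c:2^P\to\R$ with $c(\emptyset)=0$. It is \emph{monotone} if adding players never lowers the cost, and \emph{subadditive} if $c(S\cup T)\le c(S)+c(T)$ for disjoint $S,T$. For an \emph{allocation} $y\in\R^P$, put $y(S)\coloneqq\sum_{p\in S}y_p$ and
\[
\excess(S,y)\coloneqq c(S)-y(S),\qquad
\viol(y)\coloneqq\max_{S\subseteq P}\big(y(S)-c(S)\big)\ \ge\ 0 .
\]
We call $\viol(y)$ the \emph{violation} of $y$, and we call $y$ \emph{happy} if $\viol(y)=0$.
\end{definition}

Let $\V\coloneqq c(P)$, and let $\Vh$ be the largest total of a happy allocation. The difference $\V-\Vh$ is the \emph{cost of stability} \cite{bachrach}.

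\begin{definition}[Cores and nucleoli \cite{schmeidler,mps,blauth,ee}]
The \emph{core} consists of the happy allocations of total $\V$, and the \emph{happy core} $\HC$ of those of total $\Vh$. The \emph{least core} $\LC$ is the set of minimizers of $\viol$ among allocations of total $\V$. The \emph{extended happy core} is
\[
\EHC\coloneqq\{\,w\in\R^P:\ w(P)=\V,\ w\ge y\text{ for some }y\in\HC\,\}.
\]
The \emph{nucleolus} $\Nuc\in\LC$ and the \emph{happy nucleolus} $\HN\in\HC$ lexicographically maximize the non-decreasingly sorted vector of all excesses, among allocations of total $\V$ and $\Vh$, respectively.
\end{definition}

So $\EHC$ describes what can be done when a minimum subsidy is withdrawn and no player's payment may drop as a result. To measure the stability lost through this restriction, we compare
\[
\eps\coloneqq\min\{\viol(w):w(P)=\V\}
\qquad\text{and}\qquad
\epsup\coloneqq\min\{\viol(w):w\in\EHC\}.
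\]

\subsection{Related Work and Our Results}

Megiddo \cite{megiddo} showed that the nucleolus is not monotone in the amount to be divided. Meir, Rosenschein and Malizia \cite{meir} compared the least core with the core extension obtained from subsidies (see also \cite{bejan}). In our terminology, they conjectured $\LC\subseteq\EHC$, which would imply $\epsup=\eps$. Ebert and Ellerbrock \cite{ee} refuted this with a monotone and subadditive game on nine players. The loss in their game is small: it has $\V=5$, $\eps=\frac25$ and $\epsup=\frac5{12}$, so $\epsup-\eps=\V/300$ and $\epsup/\eps=\frac{25}{24}$. We know of no larger gaps in the literature.

In Section~\ref{sec:stability}, we find the worst case over all monotone and subadditive games.
\begin{itemize}
\item The supremum of $(\epsup-\eps)/\V$ is exactly $1/(2e)\approx0.184$ (Corollary~\ref{cor:constant}). More generally, Theorem~\ref{thm:region} describes the possible triples $(\Vh,\eps,\epsup)/\V$ up to closure.
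\item The ratio $\epsup/\eps$ is at most $\sqrt n$, and it can be at least $\sqrt n-3$ for infinitely many $n$ (Theorem~\ref{thm:ratio}).
\end{itemize}
In the second item, only the lower bound is new. The upper bound follows from the inequality $\V-\Vh\le\sqrt n\,\eps$ of Meir et al.\ \cite{meir}. Our example contains a projective plane, as do earlier examples with a large cost of stability \cite{bachrach,meir}. A plane alone does not separate $\epsup$ from $\eps$, because by symmetry the uniform allocation attains both.

Section~\ref{sec:complexity} turns to computation. The nucleolus is hard to compute or approximate in various settings \cite{elkind,greco}. For set covering games it is NP-hard, while Blauth, Ellerbrock, Traub and Vygen \cite{blauth} compute the happy nucleolus in polynomial time. Ebert and Ellerbrock \cite{ee} observe that the graph games of Deng and Papadimitriou \cite{deng} behave the other way around. They ask whether this can also happen for subadditive games, or whether the nucleolus is always at least as hard as the happy nucleolus for monotone and subadditive games. We give two examples of the requested kind.
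\begin{itemize}
\item On a family of metric capacitated vehicle routing games, the nucleolus is a constant vector and the happy nucleolus is NP-hard (Theorem~\ref{thm:routing}).
\item Hardness need not come from the total $\Vh$. On a family of monotone and subadditive games given by circuits, the least core, the happy core, the nucleolus and the nucleolus of the fractional game are all explicit. Yet for any fixed $\delta>0$, approximating $\HN$ within $\ell_1$-distance $(2-\delta)\Vh$ in polynomial time implies $\mathrm P=\mathrm{NP}$ (Theorem~\ref{thm:inapprox}). Every nonnegative allocation of total $\Vh$ is within distance $2\Vh$.
\end{itemize}

\section{Stability in the Extended Happy Core}
\label{sec:stability}

We start with some standard facts. Note that a monotone and subadditive game satisfies $c(S\cup T)\le c(S)+c(T)$ also when $S$ and $T$ overlap.

\begin{lemma}\label{lem:basic}
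Let $(P,c)$ be monotone and subadditive with $\V>0$.
\begin{itemize}
\item[(i)] All vectors in $\HC$ are nonnegative, and $\LC$ contains a nonnegative vector.
\item[(ii)] There are weights $\alpha_T\ge0$ with $\sum_{T\ni p}\alpha_T=1$ for all $p\in P$ and $\sum_T\alpha_Tc(T)=\Vh$.
\item[(iii)] We have $\Vh>0$ and $\eps\le\epsup\le\V-\Vh$.
\end{itemize}
\end{lemma}

\begin{proof}
Replacing the negative entries of $y$ by zero does not increase the violation: a coalition $S$ then pays what $\{p\in S:y_p>0\}$ paid before, and it costs at least as much. This proves (i), where for $\LC$ we scale down to total $\V$ afterwards. Part (ii) is LP duality. The sets with $\alpha_T>0$ cover $P$, so they cannot all have cost zero, and $\Vh>0$. Finally, raising a happy allocation by a total of $\V-\Vh$ creates a violation of at most $\V-\Vh$.
\end{proof}

\subsection{The Additive Loss}

Our extremal examples fit the general vehicle routing model of \cite{ee}.

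\begin{definition}
A \emph{vehicle routing game} is given by a depot, nonnegative distances on the depot and the players, and a family of coalitions called \emph{tours}. The cost of $S$ is the least total length of closed walks from the depot that together visit $S$, where the players on each walk must belong to a common tour.
\end{definition}

These games are monotone and subadditive. If all players share one location, they are just set covering games in which all sets have the same cost.

For $0<\rho<1$ and $u\ge0$, define
\[
\phi_\rho(u)\ \coloneqq\ \min_{\tau\ge0}\big(\rho\tau+ue^{-\tau}\big)\ =\
\begin{cases}
u&\text{if }u\le\rho,\\
\rho+\rho\ln(u/\rho)&\text{if }u\ge\rho.
\end{cases}
\]
This function is increasing and $1$-Lipschitz, and $\phi_\rho(u)\le u$. For $s\ge0$, let
\[
G(\rho,s)\ \coloneqq\ \max\big\{\phi_\rho(u)-(1-\rho)u:\ u\ge0,\ \phi_\rho(u)\le s\big\}.
\]
The objective vanishes at $u=0$, increases up to $u=\rho/(1-\rho)$, and decreases afterwards. Hence
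\[
G(\rho,s)=\begin{cases}
\rho s&\text{if }s\le\rho,\\
s-\rho(1-\rho)e^{s/\rho-1}&\text{if }\rho\le s\le\rho-\rho\ln(1-\rho),\\
-\rho\ln(1-\rho)&\text{otherwise.}
\end{cases}
\]
If $\Vh=\V$, then $\eps=\epsup=0$. After scaling, the next theorem covers all other games.

\begin{theorem}\label{thm:region}
For a triple $(\rho,\eps,\epsup)$ with $0<\rho<1$, put $s\coloneqq1-\rho-\eps$ and consider the conditions
\begin{equation}\label{eq:region}
0\ \le\ s\ \le\ \rho\ln(1/\rho)
\qquad\text{and}\qquad
0\ \le\ \epsup-\eps\ \le\ G(\rho,s).
\end{equation}
\begin{itemize}
\item[(a)] Every monotone and subadditive game with $\V=1$ and $\Vh=\rho<1$ satisfies \eqref{eq:region}.
\item[(b)] Every triple satisfying \eqref{eq:region} is a limit of triples $(\Vh,\eps,\epsup)$ of vehicle routing games with $\V=1$ in which all players share one location and the tours are listed explicitly.
\end{itemize}
\end{theorem}

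Both parts use the following instance of randomized rounding \cite{raghavan}.

\begin{lemma}\label{lem:sample}
Let $(P,c)$ be monotone and subadditive with $\V=1$ and $\Vh=\rho<1$. For every $x\ge0$ with $x(P)=1$ and every $S\subseteq P$,
\[
c(S)+\phi_\rho\big(x(P\setminus S)\big)\ \ge\ 1-\viol(x).
\]
\end{lemma}

\begin{proof}
Fix $\tau\ge0$ and take $\alpha$ from Lemma~\ref{lem:basic}. Add each coalition $T$ to $S$ independently with probability $1-e^{-\tau\alpha_T}\le\tau\alpha_T$. The resulting coalition has expected cost at most $c(S)+\rho\tau$. A player outside $S$ stays outside with probability $e^{-\tau}$. Therefore
\[
\viol(x)\ \ge\ 1-e^{-\tau}x(P\setminus S)-c(S)-\rho\tau ,
\]
and it remains to choose the best $\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:region}(a)]
The lower bounds in \eqref{eq:region} are Lemma~\ref{lem:basic}(iii). Take a nonnegative $x\in\LC$. Lemma~\ref{lem:sample} with $S=\emptyset$ gives $1-\eps\le\phi_\rho(1)$, which is $s\le\rho\ln(1/\rho)$.

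Now take any $y\in\HC$ and let $w\coloneqq y+(1-\rho)x\in\EHC$. Consider a coalition $S$ and put $u\coloneqq x(P\setminus S)$. Since $y$ is happy and nonnegative, $y(S)\le\min\{c(S),\rho\}$. By Lemma~\ref{lem:sample}, $\rho-c(S)\le\phi_\rho(u)-s$. Using $1-\rho=\eps+s$, we get
\begin{align*}
w(S)-c(S)\ &\le\ \min\{0,\ \phi_\rho(u)-s\}+(1-\rho)(1-u)\\
&=\ \eps+\min\{s,\ \phi_\rho(u)\}-(1-\rho)u .
\end{align*}
If $\phi_\rho(u)>s$, lowering $u$ until $\phi_\rho(u)=s$ only increases the last expression. So it is at most $\eps+G(\rho,s)$.
\end{proof}

The proof suggests what an extremal game should look like. The happy core should be supported on one class of players, $A$, and a least core allocation on another class, $B$. Further, there should be cheap coalitions that contain all of $A$ and a large part of $B$.

\begin{proof}[Proof of Theorem~\ref{thm:region}(b)]
Let $(\rho,\eps,\epsup)$ satisfy \eqref{eq:region}, and write $\phi\coloneqq\phi_\rho$.

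\emph{Parameters.}
By the shape of the objective defining $G$, there is $u\ge0$ with
\[
\phi(u)\le s,\qquad(1-\rho)u\le\rho,\qquad\phi(u)-(1-\rho)u=\epsup-\eps .
\]
We have $u<1$ because $s<\phi(1)$. With $\kappa\coloneqq1-\eps-\phi(u)$, we obtain
\begin{equation}\label{eq:param}
\eps=1-\kappa-\phi(u),\qquad
\epsup=1-\kappa-(1-\rho)u,\qquad
\kappa+\phi(u)\le\phi(1)\le1 .
\end{equation}
Moreover,
\begin{equation}\label{eq:kappa}
u(1-u)\ \le\ \rho\ \le\ \kappa .
\end{equation}
The first inequality is clear for $u\le\rho$ and follows from $(1-\rho)u\le\rho$ otherwise. The second one is $\phi(u)\le s$.

Let $M$ be a large integer, and put $m\coloneqq\lfloor\rho M\rfloor$, $K\coloneqq\lfloor\kappa M\rfloor$ and $\bar u\coloneqq(\lfloor uM\rfloor+1)/M$. Then $3\le m\le K\le M$ and $0<\bar u<1$. Let $R$ be a multiple of $Mm(m-1)$ that is sufficiently large in terms of $M$. All $o(1)$ terms refer to $M\to\infty$.

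\emph{The game.}
Players are triples $(i,\sigma,\omega)\in\{1,\dots,M\}\times\{0,1\}^R\times\{0,\dots,K\}^R$. We let $P\coloneqq A\cup B$, where
\begin{itemize}
\item $A$ contains all triples in which $\sigma$ has exactly $R/m$ ones and $\omega$ has no zero,
\item $B$ contains all triples in which $\sigma$ has exactly $R/(m-1)$ ones and $\omega$ has exactly $\bar uR$ zeros.
\end{itemize}
All players are located at one point at distance $1/(2M)$ from the depot, so each tour costs $1/M$. There are three types of tours:
\begin{itemize}
\item[I.] for each $i_0\in\{1,\dots,M\}$, the players with $i=i_0$;
\item[II.] for each $r\in\{1,\dots,R\}$, the players with $\sigma_r=1$;
\item[III.] for each $r\in\{1,\dots,R\}$ and $k\in\{1,\dots,K\}$, the players with $\omega_r=k$.
\end{itemize}
The tours of type I cover $P$. Any collection of fewer than $M$ tours omits a tour of type I and refers to fewer than $M$ coordinates of $\sigma$ and $\omega$. For large $R$, some player of $B$ lies in the omitted tour and has zeros in all these coordinates. Thus $\V=1$.

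\emph{The happy core.}
Spreading $m/M$ evenly over $A$ charges each tour at most $1/M$, so this allocation is happy. Conversely, let $y\ge0$ be happy. Adding the constraints of type II with weights $m/R$ gives
\[
y(A)+\tfrac m{m-1}\,y(B)\ \le\ \tfrac mM .
\]
By Lemma~\ref{lem:basic}(i), it follows that $\Vh=m/M$ and that every $y\in\HC$ vanishes on $B$.

\emph{Lower bounds.}
Let $E_r$ be the set of players with $\omega_r\ne0$. It contains $A$ and costs at most $K/M$. Each player of $B$ is missing from exactly $\bar uR$ of these sets. So for every $w\ge0$ of total $1$, some $r$ satisfies $w(P\setminus E_r)\le\bar u\,w(B)$. Lemma~\ref{lem:sample} with $S=E_r$ and \eqref{eq:param} yield
\[
\viol(w)\ \ge\ 1-\tfrac KM-\phi_{m/M}(\bar u)\ =\ \eps-o(1).
\]
In particular, this holds for a nonnegative point of $\LC$. If $w\in\EHC$, then $w\ge0$ and $w(B)\le1-m/M$, so
\[
\viol(w)\ \ge\ w(E_r)-c(E_r)\ \ge\ 1-\tfrac KM-\big(1-\tfrac mM\big)\bar u\ =\ \epsup-o(1).
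\]

\emph{Upper bounds.}
For $\lambda\in[0,1]$, let $w^\lambda$ spread $\lambda$ evenly over $A$ and $1-\lambda$ evenly over $B$. We claim that, uniformly in $\lambda$,
\begin{equation}\label{eq:claim}
1-\viol(w^\lambda)\ \ge\ \kappa+\phi\big((1-\lambda)u\big)-o(1).
\end{equation}
This will finish the proof. Indeed, it gives $\viol(w^0)\le\eps+o(1)$. Further, $w^{m/M}\in\EHC$ and $\phi((1-\rho)u)=(1-\rho)u$, so it gives $\viol(w^{m/M})\le\epsup+o(1)$.

The left side of \eqref{eq:claim} is the minimum, over all collections of at most $M$ tours, of their cost plus the payment of the uncovered players. Suppose a collection has $a$ tours of type I, $b$ of type II, and $k_r$ of type III with index $r$. It refers to at most $M$ coordinates of $\sigma$ and $\omega$. For a uniformly random player of $A$, or of $B$, the joint distribution of these coordinates tends to a product distribution as $R\to\infty$. So for large $R$, the quantity in question is within $1/M$ of
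\begin{multline*}
\Phi\coloneqq\frac{a+b+\sum_rk_r}M+\Big(1-\frac aM\Big)\bigg[\lambda\Big(1-\frac1m\Big)^b\prod_r\Big(1-\frac{k_r}K\Big)\\
+(1-\lambda)\Big(1-\frac1{m-1}\Big)^b\prod_r\Big(1-(1-\bar u)\frac{k_r}K\Big)\bigg].
\end{multline*}
To bound $\Phi$ from below, we drop the restriction on the number of tours. Since $\Phi$ is affine in $a$ and in each $k_r$ separately, we may assume $a\in\{0,M\}$ and $k_r\in\{0,K\}$. Let $j$ be the number of indices with $k_r=K$, and put $\tau\coloneqq b/m$. If $\Phi\ge1$, we are done by \eqref{eq:param}. Otherwise $a=0$, and $j$ and $\tau$ are bounded independently of $M$.

If $j=0$, then $\Phi=\rho\tau+e^{-\tau}+o(1)\ge\phi(1)-o(1)$, which suffices by \eqref{eq:param}. If $j\ge1$, then
\[
\Phi\ =\ j\kappa+\rho\tau+(1-\lambda)u^je^{-\tau}+o(1)\ \ge\ j\kappa+\phi\big((1-\lambda)u^j\big)-o(1).
\]
Raising $j$ by one adds $\kappa$ to the first term on the right. As $\phi$ is $1$-Lipschitz, it lowers the second term by at most $u(1-u)$. By \eqref{eq:kappa}, their sum is smallest for $j=1$. This proves \eqref{eq:claim}.
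\end{proof}

\begin{cor}\label{cor:constant}
Every monotone and subadditive game satisfies
\[
\epsup\ \le\ \eps+\frac{\V}{2e}
\qquad\text{and}\qquad
\epsup\ \le\ \sqrt{2\,\eps\,\V}.
\]
Neither of the constants $1/(2e)$ and $\sqrt2$ can be decreased.
\end{cor}

\begin{proof}
We may assume $\V=1$ and $\rho=\Vh<1$. From $\phi_\rho(u)\le u$ and \eqref{eq:region}, we get
\[
G(\rho,s)\ \le\ \rho s\ \le\ \rho^2\ln(1/\rho)\ \le\ \frac1{2e}.
\]
Equality holds throughout for $\rho=e^{-1/2}$ and $s=\rho/2$.

Next, \eqref{eq:region} gives $\eps\ge1-\rho+\rho\ln\rho\ge(1-\rho)^2/2$, while $\epsup\le1-\rho$. For tightness, let $\rho\to1$ with $s=\rho\ln(1/\rho)$ and $\epsup=\eps+\rho s$. Then $\eps\sim(1-\rho)^2/2$ and $\epsup\sim1-\rho$. In both cases, Theorem~\ref{thm:region}(b) supplies the games.
\end{proof}

In the games approaching the first bound, the nucleolus overcharges no coalition by more than about $9\%$ of the total cost. Every allocation of the full cost that dominates the happy nucleolus overcharges some coalition by more than $27\%$ of the total cost.

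\subsection{The Multiplicative Loss}

By Corollary~\ref{cor:constant}, the ratio $\epsup/\eps$ is unbounded. We now determine its growth in the number of players.

\begin{theorem}\label{thm:ratio}
Every monotone and subadditive game satisfies $\epsup\le\sqrt n\,\eps$. For infinitely many $n$, there is such a game with $\eps>0$ and $\epsup\ge(\sqrt n-3)\,\eps$.
\end{theorem}

\begin{proof}
\emph{Upper bound.}
It suffices to show $\V-\Vh\le\sqrt n\,\eps$. For completeness, we derive this bound of \cite{meir} with the greedy rule of Lehmann, O'Callaghan and Shoham \cite{lehmann}. Take $x\in\LC$ and $\alpha$ from Lemma~\ref{lem:basic}, and put $g(S)\coloneqq x(S)-c(S)$. Then $\sum_S\alpha_Sg(S)=\V-\Vh$.

Among the coalitions with $g>0$, repeatedly pick a remaining $T$ that maximizes $g(T)/\sqrt{|T|}$, and delete all coalitions meeting $T$. Those deleted in this step satisfy $\sum\alpha_S\le|T|$ and $\sum\alpha_S|S|\le n$. By the Cauchy--Schwarz inequality, they contribute
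\[
\sum\alpha_Sg(S)\ \le\ \frac{g(T)}{\sqrt{|T|}}\sum\alpha_S\sqrt{|S|}\ \le\ \sqrt n\,g(T).
\]
The picked coalitions are disjoint. By subadditivity, their values $g(T)$ add up to at most $\eps$.

\emph{Lower bound.}
Let $q$ be a large prime, and let $\Pi$ be the point set of a projective plane of order $q$. So $|\Pi|=q^2+q+1$, every line has $q+1$ points, every point is on $q+1$ lines, and any two lines meet. Put $L\coloneqq\lceil\log_2(q|\Pi|)\rceil$.

Let $\Gamma$ be a set of further players with integer weights $a_p$. For $0\le\ell<L$, it has two players of weight $2^\ell$ and two of weight $-2^\ell$. It also has $q$ players of weight $2^L$, called \emph{heavy}, and $q$ players of weight $-2^L$. Fix a player $z$ of weight $1$, and let $P\coloneqq\Pi\cup\Gamma$. Call a coalition $S$ \emph{free} if
\begin{itemize}
\item $S\cap\Pi$ is empty or a line, and $S\cap\Gamma$ or $(S\cap\Gamma)\setminus\{z\}$ has total weight zero; or
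\item $S=P\setminus\{h\}$ for a heavy player $h$.
\end{itemize}
The union of two disjoint free coalitions is free. For the first kind, this holds because at most one of them contains a line and at most one contains $z$. The only free coalition disjoint from $P\setminus\{h\}$ is $\emptyset$.

Let $x_p\coloneqq1/|\Pi|$ on $\Pi$ and $x_p\coloneqq2^{-L}a_p$ on $\Gamma$. Then $x(P)=1$ and $W\coloneqq\|x\|_1\ge1$. Define $\bar c(S)\coloneqq0$ for free $S$, $\bar c(P)\coloneqq1$, and $\bar c(S)\coloneqq W$ otherwise. By the closure property above, $\bar c$ is subadditive. Hence $c(S)\coloneqq\bar c(S)+W|S|$ is monotone and subadditive. The additive term only translates $\LC$, $\HC$ and $\EHC$, so we may compute $\eps$ and $\epsup$ in $\bar c$.

Under $x$, a free coalition of the first kind pays at most $(q+1)/|\Pi|+2^{-L}\le1/q$, and one of the second kind pays $0$. No other coalition is overcharged. Thus $\eps\le1/q$.

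A happy $y$ satisfies $y(\Gamma)\le0$, and summing over all lines gives $y(\Pi)\le0$. The zero vector is happy, so $\Vh=0$ and $\eps>0$. Now let $y\in\HC$. Then $y(\Gamma)=0$. If $S\subseteq\Gamma$ has weight zero, both $S$ and $\Gamma\setminus S$ are free, so $y(S)=0$. Apply this to the pairs with weights $2^\ell,-2^\ell$ and to the triples with weights $2^\ell,2^\ell,-2^{\ell+1}$. It follows that $y_p=a_py_z$ on $\Gamma$. As $\{z\}$ is free, $y_z\le0$, and so $y_h\le0$ for all heavy $h$.

Every $w\in\EHC$ arises from such a $y$ by nonnegative increments of total $1$. Hence one of the $q$ heavy players has $w_h\le1/q$, and the free coalition $P\setminus\{h\}$ pays at least $1-1/q$. This shows $\epsup/\eps\ge q-1$. Finally, $n=q^2+3q+1+4L\le(q+2)^2$ for large $q$.
\end{proof}

\section{Easy Nucleolus, Hard Happy Nucleolus}
\label{sec:complexity}

In both constructions of this section, the nucleolus is fixed by strongly overcharged coalitions whose costs are known. The coalitions that encode the hard problem only become relevant at the smaller total $\Vh$.

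\subsection{Capacitated Vehicle Routing}

We call a vehicle routing game \emph{metric capacitated} if its distances are symmetric and satisfy the triangle inequality, and its tours are all coalitions up to a given size. This capacity is part of the input, and players may share a location.

\begin{theorem}\label{thm:routing}
There is a family of metric capacitated vehicle routing games on which $\Nuc\equiv2$ and $\LC=\{\Nuc\}$, while computing $\HN$ is NP-hard.
\end{theorem}

\begin{proof}
Papadimitriou and Steiglitz \cite{ps} proved that the following problem is NP-complete: given a graph $H_0$ together with a Hamiltonian path, decide whether $H_0$ has a Hamiltonian cycle. We may assume that $H_0$ has at least three vertices. Let the given path start at $v$. Add a vertex $v'$ with the same neighbors as $v$, and then attach one leaf to $v$ and two leaves to $v'$. Call the resulting graph $H$, and let $\nu$ be its number of vertices.

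Because of the three new leaves, $H$ has no Hamiltonian path. Its vertices can be partitioned into two paths, one of which consists of $v'$ and its two leaves. A path on $\nu-1$ vertices must omit a leaf at $v'$ and join the other two new leaves. So such a path exists if and only if $H_0$ has a Hamiltonian cycle.

Place two players at each vertex of $H$, so that $n=2\nu$. Distinct vertices have distance $1$ if they are adjacent and $2$ otherwise. The depot has distance $(3\nu+2)/4$ from all vertices, and the capacity is $n-1$.

A shortest walk from the depot through a nonempty vertex set $U$ and back has length $3\nu/2+|U|$ if $H[U]$ has a Hamiltonian path. Otherwise it is longer by at least $1$. The grand coalition needs two tours, and one tour is optimal for every other nonempty coalition. The partition into two paths therefore gives
\[
c(P)=4\nu=2n,\qquad c(P\setminus\{p\})=K\coloneqq\tfrac{5\nu}2+1\quad\text{for all }p\in P.
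\]
Consider a nonempty coalition $S$ that misses $k\ge1$ players, and let $j\le k/2$ be the number of vertices at which it has no player. If $j=0$, then $c(S)=K$. If $j\ge2$, then $K-c(S)\le j+1\le k-1$. If $j=1$, then $K-c(S)\le1$, unless the remaining $\nu-1$ vertices carry a spanning path, in which case $K-c(S)=2$. So:
\begin{itemize}
\item[(i)] We always have $K-c(S)\le2(k-1)$.
\item[(ii)] If $H_0$ is not Hamiltonian, we always have $K-c(S)\le k-1$.
\item[(iii)] If $H_0$ is Hamiltonian, some $S$ has $k=2$ and $K-c(S)=2$.
\end{itemize}
For a constant allocation $y\equiv\eta$ and any player $p$,
\begin{equation}\label{eq:constant}
\excess(S,y)-\excess(P\setminus\{p\},y)\ =\ \eta(k-1)-\big(K-c(S)\big).
\end{equation}
For $\eta=2$, the coalitions $P\setminus\{p\}$ have excess $3-3\nu/2<0$, and by (i) no excess is smaller. Any other allocation of total $2n$ charges some $p$ less than $2$, and so it charges $P\setminus\{p\}$ more. Hence $\LC$ consists of the single allocation $\Nuc\equiv2$.

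Adding the happiness constraints of all $P\setminus\{p\}$ gives $\Vh\le nK/(n-1)$. Equality holds if and only if the constant allocation with $\eta=K/(n-1)$ is happy. Here $1<\eta<2$. By \eqref{eq:constant}, (ii) and (iii), this allocation is happy exactly if $H_0$ is not Hamiltonian. So the total of $\HN$ decides the instance.
\end{proof}

\subsection{Inapproximability with a Known Happy Core}

In Theorem~\ref{thm:routing}, already $\Vh$ is hard to compute, and so are some coalition costs. We now remove both sources of hardness. We also keep a second relative of $\HN$ easy, which was considered in \cite{ee}.

\begin{definition}
The \emph{fractional cost} $c_f(S)$ is the minimum of $\sum_{T\subseteq P}\alpha_Tc(T)$ over all $\alpha\ge0$ with $\sum_{T\ni p}\alpha_T=1$ for all $p\in S$. We write $\FN$ for the nucleolus of the \emph{fractional game} $(P,c_f)$.
\end{definition}

We have $c_f\le c$ and $c_f(P)=\Vh$, and a nonnegative happy allocation is also happy for $c_f$. So for monotone and subadditive games, the core of $(P,c_f)$ is $\HC$, and $\FN\in\HC$.

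\begin{theorem}\label{thm:inapprox}
For every fixed $\delta\in(0,1)$, there is a family of monotone and subadditive games, specified by tuples of Boolean circuits, with the following properties.
\begin{itemize}
\item[(a)] The cost of any coalition, the vertices of $\LC$ and of $\HC$, and the allocations $\Nuc$ and $\FN$ can be computed in polynomial time.
\item[(b)] Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always finds an allocation $y$ with $y(P)=\Vh$ and $\|y-\HN\|_1\le(2-\delta)\Vh$.
\end{itemize}
\end{theorem}

We locate the nucleoli with the easy direction of Kohlberg's criterion \cite{kohlberg}.

\begin{lemma}\label{lem:transfer}
Let $y$ be the nucleolus or the happy nucleolus of a game. Let $d\in\R^P$ and $T\subseteq P$ satisfy $d(P)=0$ and $d(T)<0$. Then some coalition $S$ has $d(S)>0$ and $\excess(S,y)\le\excess(T,y)$.
\end{lemma}

\begin{proof}
Suppose not, and move $y$ slightly in direction $d$. Among the coalitions whose excess was at most $\excess(T,y)$, none loses excess and $T$ gains. These coalitions still have smaller excess than all others. So the sorted excess vector increases lexicographically, a contradiction.
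\end{proof}

\subsubsection*{The base games}

Fix integers $k\ge2$ and $L\ge1$, and put $\Lambda\coloneqq kL$. The player set $P_0$ consists of \emph{groups} $Q_1,\dots,Q_k$ with $N$ players each and \emph{ladders} $\Gamma_1,\dots,\Gamma_k$. Each ladder has two \emph{plus} and two \emph{minus} players on each level $\ell\in\{0,\dots,\Lambda\}$. Fix a player $p_i\in Q_i$ for each $i$. We use a set covering instance with the following sets:
\begin{itemize}
\item every \emph{transversal}, consisting of one player from each group, at cost $1$;
\item every \emph{pair} of a plus and a minus player on the same level of a ladder, at cost $4$;
\item every \emph{triple} of a player on a level $\ell<\Lambda$ and both players of the opposite sign on level $\ell+1$ of the same ladder, at cost $6$;
\item $p_i$ together with a minus player on level $0$ of $\Gamma_i$, at cost $2$;
\item $\{p_j:j\ne i\}$ together with a plus player on level $0$ of $\Gamma_i$, at cost $3$.
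\end{itemize}
\emph{Shortcut $i$} is an additional set of cost $2$ that consists of one fixed minus player on level $iL$ of $\Gamma_i$. For $I\subseteq\{1,\dots,k\}$, let $c_I(S)$ be the minimum cost of covering $S$ when the shortcuts in $I$ are available as well. Each $c_I$ is monotone and subadditive. A shortcut can be replaced by a pair, so
\begin{equation}\label{eq:close}
c_\emptyset-B\ \le\ c_I\ \le\ c_\emptyset,\qquad\text{where }B\coloneqq2k.
\end{equation}
For a probability vector $t\in\R^k$, let $y^t$ charge $t_i$ to each player of $Q_i$, and $2\pm2^{-\ell}t_i$ to the plus and minus players on level $\ell$ of $\Gamma_i$. Then every set in the list pays exactly its cost, and shortcut $i$ pays $2^{-iL}t_i$ less than its cost.

\begin{lemma}\label{lem:base}
For every $I$, the core of $(P_0,c_I)$ is the set of all $y^t$.
\end{lemma}

\begin{proof}
Each $y^t$ is nonnegative and overcharges no set, so it is happy. Every transversal and every pair extends to a partition of $P_0$ into transversals and pairs, and such a partition costs $y^t(P_0)$. Hence $y^t$ is in the core, and every core point $y$ charges all transversals and pairs exactly their cost.

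It follows that $y$ has a constant value $t_i$ on $Q_i$, with $\sum_it_i=1$, and values $2\pm\eta_{i,\ell}$ on level $\ell$ of $\Gamma_i$. Lemma~\ref{lem:basic}(i) gives $t\ge0$. The triples of both signs force $\eta_{i,\ell}=2\eta_{i,\ell+1}$, and the last two kinds of sets force $\eta_{i,0}=t_i$.
\end{proof}

\subsubsection*{Hiding the shortcuts}

Let $\psi_1,\dots,\psi_k$ be Boolean circuits on the same $m\ge1$ variables. Add a set $D$ of $5m$ players, $m$ of which represent the variables. A set $X\subseteq D$ defines the assignment in which the variables in $X$ are true. Every assignment arises from some $X$ of size $3m$. If $|X|=3m$, let $I(X)$ be the set of indices of the circuits satisfied by this assignment. Otherwise, let $I(X)\coloneqq\emptyset$. (Storing arbitrary data on one cardinality is the idea behind slice functions in circuit complexity.)

On $P\coloneqq P_0\cup D$, define for $S\subseteq P_0$ and $X\subseteq D$
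\[
c(S\cup X)\coloneqq c_{I(X)}(S)+30B|X|+\beta(|X|),\qquad
\beta(r)\coloneqq\begin{cases}
0&\text{if }r\in\{0,3m\},\\
20B&\text{if }0<r<3m,\\
B&\text{if }r=4m,\\
10B&\text{otherwise.}
\end{cases}
\]
We write $(y^t,\gamma)$ for the allocation that extends $y^t$ by the value $\gamma$ on $D$.

\begin{lemma}\label{lem:cores}
The game $(P,c)$ is monotone and subadditive. Its happy core is the set of all $(y^t,30B)$, and its least core is the set of all $(y^t,30B+2B/m)$.
\end{lemma}

\begin{proof}
Adding a player of $D$ raises $30B|X|+\beta(|X|)$ by at least $10B$. So $c$ is monotone by \eqref{eq:close}. Now let $S\cup X$ and $S'\cup X'$ be disjoint with $|X'|\le|X|$. If $X'=\emptyset$, subadditivity follows from $c_{I(X)}(S\cup S')\le c_{I(X)}(S)+c_\emptyset(S')$. Otherwise $\beta(|X'|)=20B$, and
\[
\beta(|X|)+\beta(|X'|)\ \ge\ \beta(|X\cup X'|)+10B,
\]
because either $\beta(|X\cup X'|)\le10B$ or $\beta(|X|)=20B$. By \eqref{eq:close}, the base games use up at most $2B$ of this margin.

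The allocations $(y^t,30B)$ are happy. Every happy $y$ satisfies $y(P_0)\le c_\emptyset(P_0)$ and $y(X)\le30B|X|$ for all $X$ of size $3m$. By averaging over $X$, all these constraints are tight on $\HC$. This forces $y\equiv30B$ on $D$, and Lemma~\ref{lem:base} applies on $P_0$.

The allocation $x=(y^t,30B+2B/m)$ has total $\V$, and
\begin{equation}\label{eq:lc}
\excess(S\cup X,x)\ =\ \big(c_{I(X)}(S)-y^t(S)\big)+\big(\beta(|X|)-2B|X|/m\big).
\end{equation}
The first term is nonnegative. The second is $-7B$ for $|X|=4m$ and at least $-6B$ otherwise. So $\viol(x)=7B$.

Let $y$ have total $\V$ and $\viol(y)\le7B$. For $|X|=4m$, the constraints of $X$ and of $P_0\cup X$ give $y(X)\le x(X)$ and $y(D\setminus X)\ge x(D\setminus X)$. Averaging over $X$ shows that $y(D)=x(D)$ and that all these inequalities are tight. Hence $y=x$ on $D$. The constraints of the coalitions $S\cup X$ with $|X|=4m$ now say that the restriction of $y$ to $P_0$ lies in the core of $c_\emptyset$.
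\end{proof}

Each of $\Nuc$, $\HN$ and $\FN$ is thus described by a probability vector $t$.

\begin{lemma}\label{lem:nucleoli}
For $\Nuc$ and $\FN$, the vector $t$ is uniform. For $\HN$, the products $\mu_it_i$ are all equal, where $\mu_i\coloneqq2^{-iL}$ if $\psi_i$ is satisfiable and $\mu_i\coloneqq1$ otherwise.
\end{lemma}

\begin{proof}
Fix $i\ne j$ and let $d\coloneqq y^{\mathbf e_i}-y^{\mathbf e_j}$, extended by zero on $D$, where $\mathbf e_i$ and $\mathbf e_j$ are unit vectors. Moving in direction $d$ raises $t_i$ and lowers $t_j$. We apply Lemma~\ref{lem:transfer} three times. As $i$ and $j$ are arbitrary, one inequality suffices in each case.

\emph{The happy nucleolus.}
If $\psi_i$ is satisfiable, let $T$ be the union of shortcut $i$ and a set $X_0\subseteq D$ with $i\in I(X_0)$. Otherwise, let $T\coloneqq\{p_r:r\ne i\}$. In both cases, $d(T)<0$ and $T$ has excess at most $\mu_it_i$. Since $\beta\ge0$, Lemma~\ref{lem:transfer} gives a coalition $S\cup X$ with $d(S)>0$ and $c_{I(X)}(S)-y^t(S)\le\mu_it_i$.

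Fix an optimal cover of $S$. Its cost minus $y^t(S)$ is a sum of nonnegative terms: one term $\mu_rt_r$ for each shortcut $r$ in the cover, and one term $y^t_p$ for each time a player $p$ is covered beyond what $S$ requires. This sum decreases in direction $d$, so one of its terms does. That term belongs to shortcut $j$, to a player of $Q_j$, or to a ladder player. Ladder players pay at least $1$, so in each case the term is at least $\mu_jt_j$. Hence $\mu_jt_j\le\mu_it_i$.

\emph{The nucleolus.}
Let $T$ consist of $\{p_r:r\ne i\}$ and any $4m$ players of $D$. By \eqref{eq:lc}, its excess is at most $-7B+t_i<-6B$. So the coalition $S\cup X$ from Lemma~\ref{lem:transfer} has $|X|=4m$, $d(S)>0$ and $c_\emptyset(S)-y^t(S)\le t_i$. The preceding argument, now without shortcuts, gives $t_j\le t_i$.

\emph{The nucleolus of the fractional game.}
Let $T$ be $\Gamma_i$ without one plus player of level $\Lambda$, so $d(T)=-2^{-\Lambda}$. Give weight $2^{-\Lambda}$ to one set consisting of $p_i$ and a minus player of level $0$. For each $\ell<\Lambda$, give weight $2^{\ell-\Lambda}$ to one triple of $\Gamma_i$ with a plus player on level $\ell$ and the two minus players on level $\ell+1$.

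No player receives weight above $1$. On every level $\ell$, the plus players of $T$ lack a total weight of $2-2^{\ell-\Lambda}$, and so do the minus players. We can therefore add weighted pairs until each player of $T$ is covered exactly once. The only covered player outside $T$ is $p_i$, with weight $2^{-\Lambda}$. All sets used pay exactly their cost, so $c_f(T)-y^t(T)\le2^{-\Lambda}t_i$.

Lemma~\ref{lem:transfer} gives $S\subseteq P$ with $d(S)>0$ and $c_f(S)-\FN(S)\le2^{-\Lambda}t_i$. All entries of $d$ are multiples of $2^{-\Lambda}$, so $d(S)\ge2^{-\Lambda}$. As $\FN+t_jd$ lies in $\HC$, which is the core of $c_f$, we have $c_f(S)-\FN(S)\ge t_jd(S)$. Thus $t_j\le t_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inapprox}]
Choose constants $k\ge4/\delta$ and $L$ with $k2^{-L}\le\delta/8$. Then $\Vh=N+O(m)$, so we can choose $N=O(m)$ with $N\ge(1-\delta/8)\Vh$.

Only a constant number of sets in the base games are not transversals, and we can try all choices of these. If only group players remain uncovered, the number of transversals needed is the largest number of uncovered players in a group. So $c$ can be evaluated in polynomial time. Lemmas~\ref{lem:cores} and~\ref{lem:nucleoli} give the rest of (a).

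For (b), suppose some circuit is satisfiable, and let $i$ be the largest such index. By Lemma~\ref{lem:nucleoli}, the happy nucleolus has $t_j\le2^{-L}$ for all $j\ne i$. Therefore
\begin{equation}\label{eq:concentrated}
\HN(Q_i)\ \ge\ (1-\delta/8)^2\,\Vh\ >\ (1-\delta/4)\,\Vh .
\end{equation}
Extend the groups in a fixed way to a partition $P_1,\dots,P_k$ of $P$. If $y$ is as in (b), then
\[
y(P_i)\ \ge\ \HN(P_i)-\tfrac12\|y-\HN\|_1\ >\ \tfrac\delta4\Vh\ \ge\ \tfrac1k\Vh .
\]
So an index $j$ that minimizes $y(P_j)$ is different from $i$.

Excluding one index is enough to decide satisfiability, by the left-set technique of Ogiwara and Watanabe \cite{ow}. Given a circuit $\psi$ with $m$ inputs, view assignments as integers. We maintain a union $U$ of intervals that contains the largest satisfying assignment, if there is one. Initially, $U$ contains all assignments.

While $|U|\ge k$, split $U$ in increasing order into $k$ parts of nearly equal size, and let $\psi_r$ accept the satisfying assignments of $\psi$ in part $r$. Run the assumed algorithm on the resulting game and delete part $j$. This keeps the invariant, shrinks $U$ by a fraction of at least $1/(2k)$, and adds at most one interval. After $O(km)$ rounds, fewer than $k$ assignments remain, and we test them directly. Hence $\mathrm P=\mathrm{NP}$.
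\end{proof}

\begin{remark}
Ebert and Ellerbrock \cite{ee} also showed that $\HN$ and $\FN$ can differ. In the games above, $\FN(Q_i)\le\Vh/k$. If some circuit is satisfiable, \eqref{eq:concentrated} thus gives $\|\HN-\FN\|_1>(2-\delta)\Vh$. So for monotone and subadditive games, the distance between these two allocations comes arbitrarily close to the trivial bound $2\Vh$. This needs no complexity assumption.
\end{remark}

\section{Future Research Directions}

The games in Theorem~\ref{thm:region}(b) have many players and rely on arbitrary tour constraints. We do not know the largest value of $(\epsup-\eps)/\V$ for metric capacitated games, or how it grows with the capacity. Corollary~\ref{cor:constant} bounds it by $1/(2e)$.

Theorem~\ref{thm:routing} concerns exact computation, and the games in Theorem~\ref{thm:inapprox} are not given as routing instances. It remains open how well the happy nucleolus of a metric capacitated game can be approximated once its nucleolus or its happy core is known.

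\begin{thebibliography}{99}
\small
\bibitem{bachrach} Y.~Bachrach, E.~Elkind, R.~Meir, D.~Pasechnik, M.~Zuckerman, J.~Rothe, and J.~S.~Rosenschein. The cost of stability in coalitional games. \emph{Proc.\ SAGT}, 2009.
\bibitem{bejan} C.~Bejan and J.~C.~G\'omez. Core extensions for non-balanced TU-games. \emph{International Journal of Game Theory} 38, 2009.
\bibitem{blauth} J.~Blauth, A.~Ellerbrock, V.~Traub, and J.~Vygen. Cost allocation for set covering: the happy nucleolus. arXiv:2401.04040, 2024.
\bibitem{deng} X.~Deng and C.~H.~Papadimitriou. On the complexity of cooperative solution concepts. \emph{Mathematics of Operations Research} 19, 1994.
\bibitem{ee} D.~Ebert and A.~Ellerbrock. Nucleolus, happy nucleolus, and vehicle routing. arXiv:2511.11371, 2025.
\bibitem{elkind} E.~Elkind, L.~A.~Goldberg, P.~W.~Goldberg, and M.~Wooldridge. On the computational complexity of weighted voting games. \emph{Annals of Mathematics and Artificial Intelligence} 56, 2009.
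\bibitem{greco} G.~Greco, E.~Malizia, L.~Palopoli, and F.~Scarcello. The complexity of the nucleolus in compact games. \emph{ACM Transactions on Computation Theory} 7, 2015.
\bibitem{kohlberg} E.~Kohlberg. On the nucleolus of a characteristic function game. \emph{SIAM Journal on Applied Mathematics} 20, 1971.
\bibitem{lehmann} D.~Lehmann, L.~I.~O'Callaghan, and Y.~Shoham. Truth revelation in approximately efficient combinatorial auctions. \emph{Journal of the ACM} 49, 2002.
\bibitem{mps} M.~Maschler, B.~Peleg, and L.~S.~Shapley. Geometric properties of the kernel, nucleolus, and related solution concepts. \emph{Mathematics of Operations Research} 4, 1979.
\bibitem{megiddo} N.~Megiddo. On the nonmonotonicity of the bargaining set, the kernel and the nucleolus of a game. \emph{SIAM Journal on Applied Mathematics} 27, 1974.
\bibitem{meir} R.~Meir, J.~S.~Rosenschein, and E.~Malizia. Subsidies, stability, and restricted cooperation in coalitional games. \emph{Proc.\ IJCAI}, 2011.
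\bibitem{ow} M.~Ogiwara and O.~Watanabe. On polynomial-time bounded truth-table reducibility of NP sets to sparse sets. \emph{SIAM Journal on Computing} 20, 1991.
\bibitem{ps} C.~H.~Papadimitriou and K.~Steiglitz. On the complexity of local search for the traveling salesman problem. \emph{SIAM Journal on Computing} 6, 1977.
\bibitem{raghavan} P.~Raghavan and C.~D.~Thompson. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. \emph{Combinatorica} 7, 1987.
\bibitem{schmeidler} D.~Schmeidler. The nucleolus of a characteristic function game. \emph{SIAM Journal on Applied Mathematics} 17, 1969.
\end{thebibliography}

\end{document}
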